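\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{The number of frequencies needed for efficient estimation of sub-Gaussian stable vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment estimators of a $p$-dimensional sub-Gaussian $\alpha$-stable law use the empirical characteristic function at finitely many frequencies. We determine how many are needed for efficiency $1-\eps$ relative to maximum likelihood when $p$ is large. For the whole parameter the number is asymptotic to $p^2(\log\log\frac1\eps)^2/(2\alpha^2\eps)$. For $\alpha$ alone it stays bounded as the dimension grows, and it has a phase transition: it is $\eps^{-1+o(1)}$ for $\alpha\le 3/2$ and $\eps^{-\alpha/(6-3\alpha)+o(1)}$ for $\alpha>3/2$. A weighted average of componentwise two-point estimators attains these exponents. The transition is caused by complex zeros of the positive stable density, whose largest zero-free sector in the right half-plane we find.
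\end{abstract}

\section{Introduction}

A random vector $X\in\R^p$ has the sub-Gaussian stable distribution $S_p(\mu,\Sigma,\alpha)$ if
\begin{equation}\label{cf}
\phi(t)=\E e^{it^\top X}=\exp\Big\{it^\top\mu-\big(\tfrac12t^\top\Sigma t\big)^{\alpha/2}\Big\},\qquad t\in\R^p .
\end{equation}
Here $0<\alpha<2$, and we take $\Sigma$ positive definite. The law is used for heavy-tailed data in finance and signal processing. Its density has in general no closed form, so it is often fitted by matching \eqref{cf} to the empirical characteristic function at finitely many points $t$, which we call frequencies.

This method goes back to Press \cite{Press} and was developed in \cite{Kring}. Bodnar, Otryakhin and Thors\'en \cite{BOT} estimate $(\Sigma,\alpha)$ from $p^2+p$ frequencies and prove consistency and asymptotic normality. Their simulations show that Press's estimator of $\alpha$ improves when it is averaged over the components of $X$. It remains to know how close such estimators can come to maximum likelihood, and at what cost.

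Feuerverger and McDunnough \cite{FM} showed that a sufficiently fine and wide grid gives efficiency arbitrarily close to one; see also \cite{CF,Zab}. These results do not count the frequencies. Their number and position have been studied numerically for $p=1$ \cite{BM,KU}, and random frequencies are used for multivariate stable mixtures in \cite{KDL}. A grid has size exponential in $p$. It is not obvious that this can be avoided, because the scores are built from radial functions, which can be exponentially hard to approximate by sums of ridge functions \cite{ES}. The general upper bound of \cite{SES} is polynomial in $p$, but its degree grows with the required accuracy.

In this work we find the number of frequencies in high dimension, with the exact constant for the whole parameter and the exact exponent for $\alpha$. The lower bounds hold for every choice of frequencies. They combine a rank inequality in the spirit of Welch \cite{Welch} with the two-constants theorem. The upper bounds use Maurey's sampling argument \cite{Barron}, the barrier method \cite{BSS,CXX}, and truncated Mellin inversion of the Laplace transform \cite{MP}.

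\section{Estimation based on finitely many frequencies}

Let $X_1,\dots,X_n$ be independent copies of $X$ and $\hat\phi_n(t)=n^{-1}\sum_je^{it^\top X_j}$. An affine change of the data maps frequencies to frequencies, so we compute efficiencies at $\mu=0$, $\Sigma=I$. Proposition \ref{feasible} transfers them to all parameter values. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $|\cdot|$ for the Euclidean or Frobenius norm. Constants may depend on $\alpha$, but not on $p$ or on the frequencies.

A \emph{design} is a set $T=\{t_1,\dots,t_m\}$ of nonzero frequencies, distinct up to sign. Put
\[
b(x)=(\cos t_j^\top x,\ \sin t_j^\top x)_{j\le m},\qquad V_T=\text{the span of $1$ and the entries of } b(X).
\]
Let $\gamma=(\mu,\Sigma,\alpha)$, which has dimension $d=p(p+3)/2+1$, and let $\cI$ be its Fisher information matrix. With $\mathbf G=\partial_\gamma\E_\gamma b(X)$ and $\boldsymbol\Omega=\operatorname{Cov}b(X)$, the information in the design is
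\[
\cI_T=\mathbf G^\top\boldsymbol\Omega^{-1}\mathbf G .
\]
This is the Gram matrix of the projections of the scores on $V_T$. An estimator which is a differentiable function of the $\hat\phi_n(t_j)$, and is consistent near the true parameter, has asymptotic covariance at least $\cI_T^{-1}$ \cite{Hansen}.

The usual one-step construction attains this bound. Compute a pilot $(\tilde\mu,\tilde\Sigma,\tilde\alpha)$ with error $O_P(n^{-1/3})$ from $\lfloor n^{2/3}\rfloor$ observations, for example by componentwise medians and the estimators of \cite{BOT}. Let $\bar b$ be the mean of $b(\tilde\Sigma^{-1/2}(X_j-\tilde\mu))$ over the other observations. With all matrices evaluated at $\gamma_0=(0,I,\tilde\alpha)$, put
\[
(\mu',\Sigma',\hat\alpha)=\gamma_0+\cI_T^{-1}\mathbf G^\top\boldsymbol\Omega^{-1}(\bar b-\E_{\gamma_0}b),\qquad
\hat\mu=\tilde\mu+\tilde\Sigma^{1/2}\mu',\qquad \hat\Sigma=\tilde\Sigma^{1/2}\Sigma'\tilde\Sigma^{1/2}.
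\]

\begin{prop}[A feasible estimator]\label{feasible}
If $\cI_T$ is nonsingular, then for every $\mu$ and $\Sigma$
\[
\sqrt n\,\big(\Sigma^{-1/2}(\hat\mu-\mu),\ \Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2},\ \hat\alpha-\alpha\big)\xrightarrow{d}\mathcal N(0,\cI_T^{-1}).
\]
\end{prop}
\begin{proof}
Given the pilot, the standardized observations are independent and sub-Gaussian stable with a parameter $\gamma_n=\gamma_0+O_P(n^{-1/3})$. The map $\gamma\mapsto\E_\gamma b$ is smooth, so
\[
(\mu',\Sigma',\hat\alpha)-\gamma_n=\cI_T^{-1}\mathbf G^\top\boldsymbol\Omega^{-1}(\bar b-\E_{\gamma_n}b)+O_P(n^{-2/3}).
\]
Since $b$ is bounded, the theorems of Lindeberg and Slutsky apply.
\end{proof}

A design for $\alpha$ alone need not identify $\mu$ and $\Sigma$. Let $U_T$ be the subspace of $V_T$ orthogonal to the constants and to the scores of $(\mu,\Sigma)$. Influence functions of estimators of $\alpha$ lie in $U_T$. The least asymptotic variance is therefore $1/J_T$, where $J_T$ is the squared norm of the projection of the $\alpha$-score on $U_T$. The corresponding quantity for maximum likelihood is $J_p=1/[\cI^{-1}]_{\alpha\alpha}$.

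\begin{definition}
The numbers $N_{\rm all}(p,\eps)$, $N_{\rm av}(p,\eps)$ and $N_{\rm ind}(p,\eps)$ are the least sizes of designs satisfying, respectively,
\[
\cI_T\succeq(1-\eps)\cI,\qquad d^{-1}\tr(\cI^{-1}\cI_T)\ge1-\eps,\qquad J_T\ge(1-\eps)J_p .
\]
\end{definition}

We shall use the following weighted average of Press's estimators, where $e_j$ is the $j$th coordinate vector:
\begin{equation}\label{weighted}
\hat\alpha^w=\sum_{j=1}^kw_j\hat\alpha_j(s_j),\qquad \sum_{j=1}^kw_j=1,\qquad
\hat\alpha_j(s)=\frac2{\log s}\log\frac{\log|\hat\phi_n(\sqrt{2s}\,e_j)|}{\log|\hat\phi_n(\sqrt2\,e_j)|}.
\end{equation}
It uses $2k$ frequencies. The estimator of \cite{BOT} has equal weights and the same pair of frequencies on every axis. Here the weights may be negative. When $\Sigma$ is unknown, \eqref{weighted} is applied to data standardized by the pilot, which does not change its limit law.

Finally we describe the scores. Put $\beta=\alpha/2$ and $\kappa=1-\beta$. Then $X=\sqrt A\,Z$, where $Z$ is standard normal and $A$ is independent of $Z$ with $\E e^{-sA}=e^{-s^\beta}$. Let $g$ be the density of $A$, and let
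\[
\ell_0(a)=1+ag'(a)/g(a),\qquad \ell_1(a)=\partial_\beta\log g(a).
\]
The variables $\ell_i(A)$ have all moments by Proposition \ref{zeros}(ii) below. Differentiating the mixture shows that the scores of $X$ are the variables $\E[\xi\mid X]$, where $\xi$ ranges over the sum of three orthogonal spaces:
\begin{equation}\label{blocks}
\xi_B=Z^\top BZ\ \ (B=B^\top,\ \tr B=0),\qquad \xi_v=v^\top Z/\sqrt A\ \ (v\in\R^p),\qquad c_0\ell_0(A)+c_1\ell_1(A).
\end{equation}
They correspond to shape, to location, and to scale and index. Let $\ell_*=\frac12\ell_1-c_*\ell_0$, with $c_*$ chosen so that $\ell_*(A)\perp\ell_0(A)$. Then $J_\infty=\|\ell_*(A)\|^2$ is the information about $\alpha$ in $A$ itself when its scale is unknown, and
\begin{equation}\label{deficit}
J_T\le J_p\le J_\infty,\qquad J_\infty-J_T=\dist^2(\ell_*(A),U_T).
\end{equation}

\section{The limiting number of frequencies}

Define
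\[
\rho=\min\Big\{1,\ \frac{3(2-\alpha)}{\alpha}\Big\}.
\]

\begin{assum}\label{regime}
$\eps\to0$ and $p\ge\eps^{-c}$ for some fixed $c>1/\rho$.
\end{assum}

\begin{thm}[The stability index]\label{index}
Let $0<\alpha<2$ and $\eta>0$. There are $c,C>0$, depending only on $\alpha$ and $\eta$, such that:
\begin{enumerate}
\item[(a)] In every dimension, every design of size $m$ has $J_\infty-J_T\ge c\,m^{-\rho-\eta}$.
\item[(b)] For every $k\le p$ some estimator \eqref{weighted} has asymptotic variance $\sigma_k^2$ with $J_\infty-\sigma_k^{-2}\le Ck^{-\rho+\eta}$.
\end{enumerate}
Consequently, under Assumption \ref{regime},
\[
N_{\rm ind}(p,\eps)=\begin{cases}\eps^{-1+o(1)},&\alpha\le3/2,\\[2pt] \eps^{-\alpha/(6-3\alpha)+o(1)},&\alpha>3/2.\end{cases}
\]
\end{thm}

Thus componentwise averaging, with suitable weights and frequencies, becomes fully efficient as $p$ grows. No other arrangement of frequencies in $\R^p$ gives a better exponent.

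\begin{thm}[The whole parameter]\label{whole}
Let $0<\alpha<2$. Under Assumption \ref{regime},
\begin{equation}\label{law}
N_{\rm all}(p,\eps)\sim N_{\rm av}(p,\eps)\sim\frac{p^2\,\big(\log\log\frac1\eps\big)^2}{2\alpha^2\,\eps}.
\end{equation}
For $N_{\rm av}$ it is enough that $\eps\to0$ and $p\eps\to\infty$.
\end{thm}

In particular, a bounded number of frequencies per parameter gives any prescribed efficiency below one, for all contrasts at once.

The threshold $3/2$ comes from the continuation of $g$ to complex arguments.

\begin{prop}[Zeros of the positive stable density]\label{zeros}
\leavevmode
\begin{enumerate}
\item[(i)] The density $g$ has no zeros in the sector $|\arg a|<\pi\rho/2$.
\item[(ii)] For $\theta<\pi\rho/2$ there are $C$ and an integer $q\ge1$ such that $|\ell_0(a)|+|\ell_1(a)|\le C(|a|^{-q}+\log(2+|a|))$ whenever $|\arg a|\le\theta$.
\item[(iii)] If $\alpha>3/2$, then $\ell_*$ has poles, and so $g$ has zeros, with arguments arbitrarily close to $\pi\rho/2$.
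\end{enumerate}
\end{prop}

The density $g$ is expressed by a Wright function, whose expansions and large zeros were studied in \cite{Wright,Luchko}. Part (i) must exclude all zeros, not only the large ones. For $\beta\le1/2$ it also follows from hyperbolic complete monotonicity \cite{BS}; see \cite{Fourati} for related work on the continuation of $g$ to a cut plane. All three results are proved in Section \ref{proofs}.

\begin{rem}
Efficiency refers to the limit $n\to\infty$ with $p$ and $T$ fixed. The pilot uses a vanishing fraction of the sample and is not counted. The designs depend on $\alpha$, but the informations are continuous in $\alpha$. So, up to an arbitrarily small change of $\eps$, finitely many designs cover a compact range of $\alpha$, and the pilot can select one. We do not determine the $o(1)$ terms in Theorem \ref{index}.
\end{rem}

\section{Numerical illustration}

The numbers in this section are evaluations of formulas. The exponent in Theorem \ref{index} grows quickly beyond the threshold:
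\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$\alpha$&$\le1.5$&$1.6$&$1.7$&$1.8$&$1.9$\\\hline
$1/\rho$&$1$&$1.33$&$1.89$&$3$&$6.33$\\\hline
\end{tabular}
\end{center}

For comparison with Theorem \ref{whole}, consider the design of \cite{BOT} with a free scale $r$. It consists of frequencies on the axes and the frequencies $r(e_i\pm e_j)$. The space $V_T$ is invariant under sign changes of the coordinates, so the projection of $Z_iZ_j$ on it is a multiple of $\sin(rX_i)\sin(rX_j)$. Conditioning on $A$ and using \eqref{tyler} below, we find that the efficiency for $\Sigma_{ij}$ tends, as $p\to\infty$, to
\[
\frac{\alpha^2y^2e^{-2y}}{1-2e^{-2^\beta y}+e^{-4^\beta y}},\qquad y=r^\alpha .
\]
For $\alpha=0.5,\ 1,\ 1.5$ the maximum over $r$ is about $0.06,\ 0.24,\ 0.54$. Rescaling alone therefore leaves a large loss.

\section{Proofs}\label{proofs}

\subsection{Proof of Proposition \ref{zeros}}

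\paragraph{Representations.}
On the Riemann surface of the logarithm put
\[
M=\pi ag(a),\qquad z=a^{-\beta},\qquad Y=\kappa(\beta/a)^{\beta/\kappa},\qquad y=|Y| .
\]
Then $\arg Y=-(\beta/\kappa)\arg a$, and by conjugation we may assume $\arg Y\ge0$. Kanter's formula \cite{Kanter} states that $\mathbb P(A\le a)=\pi^{-1}\int_0^\pi e^{-YU(\varphi)}d\varphi$, where
\[
U(\varphi)^\kappa=\operatorname{sinc}(\beta\varphi)^\beta\operatorname{sinc}(\kappa\varphi)^\kappa/\operatorname{sinc}\varphi,\qquad \operatorname{sinc}x=\sin(x)/x .
\]
Hence
\begin{equation}\label{kanter}
M=\frac\beta\kappa\,Y\int_0^\pi Ue^{-YU}d\varphi,\qquad |\arg Y|<\pi/2 .
\end{equation}
Next define
\[
\Xi(Y)=\int_0^\infty e^{-t+zt^\beta}dt=\sum_{k\ge0}\frac{\Gamma(1+\beta k)}{k!}z^k ,
\]
an entire function of $z$ of order $1/\kappa$. The values $\Xi^\pm=\Xi(Ye^{\pm i\pi})$ are obtained by replacing $z$ with $z_\pm=ze^{\pm i\pi\kappa}$. The classical series for $g$ \cite[XVII.6]{Feller} reads
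\begin{equation}\label{series}
M=\sum_{k\ge1}\frac{\Gamma(1+\beta k)}{k!}\sin(\pi\kappa k)z^k=\frac{\Xi^+-\Xi^-}{2i}.
\end{equation}
For $w>0$ we have $\E[w/(w+A)]=\int_0^\infty e^{-t-(t/w)^\beta}dt$. Continuing to $w=ae^{i\pi}$ gives $\Xi^+=\E[a/(a-A)]$ for $-\pi<\arg a<0$.

Suppose $\arg a=-\theta$ with $0<\theta\le\pi/2$. The point $\zeta=a/(a-A)$ satisfies $\arg(1-1/\zeta)=\theta$. It therefore lies on an arc from $0$ to $1$ of a circle of diameter $1/\sin\theta$. Its mean lies in the convex region between this arc and the chord $[0,1]$. Thus
\begin{equation}\label{segment}
|\Xi^+|\le1/\sin\theta,\qquad\text{and}\qquad \arg(1-1/\Xi^+)\in[\theta,\pi]\ \text{ unless }\Xi^+\in\{0,1\}.
\end{equation}

\paragraph{The sector $|\arg Y|<\pi/2$.}
If $k\ge0$ is nonzero, integrable at $0$ and decreases to zero, then
\begin{equation}\label{positive}
\re\Big(Y\int_0^\infty e^{-Yu}k(u)\,du\Big)=\int\re(1-e^{-Yu})\,(-dk(u))>0\qquad(\re Y>0).
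\end{equation}
The Taylor coefficients of $-\log\operatorname{sinc}$ are nonnegative and $\beta^{2j+1}+\kappa^{2j+1}<1$ for $j\ge1$. So $\log U$ is increasing and convex, from $0$ to $\infty$. Substituting $U=1+u$ in \eqref{kanter} gives \eqref{positive} with $k=1/(\log U)'$. Hence $\re(e^YM)>0$, and $M$ has no zeros in this sector. This proves (i) for $\beta\le1/2$.

\paragraph{The modulus of $\Xi$.}
We claim that
\begin{equation}\label{modulus}
|\Xi(Y)|>1\quad\text{and}\quad|\Xi(Y)|\ge\kappa^{-1}\sqrt{\pi\beta y/8}\qquad(|\arg Y|\le\pi/2).
\end{equation}
For $\re Y>0$ the substitution $t=\beta Yr/\kappa$ gives
\begin{equation}\label{saddle}
\Xi(Y)=e^Y\frac\beta\kappa Y\int_0^\infty e^{-Y\psi(r)}dr=e^Y\big(B_-(Y)+B_+(Y)\big),\qquad \psi(r)=1+\frac{\beta r-r^\beta}\kappa,
\end{equation}
where $B_-$ and $B_+$ come from $r<1$ and $r>1$. The function $\psi$ is convex, with $\psi(0)=1$, $\psi(1)=\psi'(1)=0$ and $\psi''=\beta r^{-1-\kappa}$. Taking $u=\psi(r)$ as the variable, \eqref{positive} shows that $\re B_-\ge0$. Likewise
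\[
B_+(Y)=Y\int_0^\infty e^{-Yu}K(u)\,du,\qquad K=\frac\beta{\kappa\psi'(r)}=\sum_{j\ge0}r^{-j\kappa}.
\]
Here $K$ is completely monotone in $r>1$, and the operator $-d/du=-(\kappa/\beta)K\,d/dr$ preserves that property. So $K$ is completely monotone in $u$, with limit $1$. By Bernstein's theorem there is a positive measure $\sigma$ on $(0,\infty)$ such that
\begin{equation}\label{cbf}
B_+(Y)=1+\int\frac Y{Y+t}\,\sigma(dt).
\end{equation}
This formula and the bound $\re B_-\ge0$ extend to $\re Y=0$. Since $\re\frac Y{Y+t}\ge\frac{y^2}{(y+t)^2}$, we obtain
\[
|\Xi(Y)|\ge\re B_+(Y)\ge B_+(y)-yB_+'(y)>1 .
\]
For $r>1$ we have $2\psi\psi''\le\psi'^2\le2\beta\psi$, because $\psi''$ decreases. Hence $\sqrt uK(u)$ is nondecreasing and at least $\kappa^{-1}\sqrt{\beta/2}$. It follows that $B_+(y)/\sqrt y$ is nonincreasing and at least $\kappa^{-1}\sqrt{\pi\beta/2}$. In particular $yB_+'(y)\le B_+(y)/2$, and \eqref{modulus} follows.

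\paragraph{The argument of $1-1/\Xi$.}
We claim that
\begin{equation}\label{argument}
\big|\arg\big(1-1/\Xi(iy)\big)\big|\le\tfrac83\,\kappa e^{2y}\qquad(0<y\le1).
\end{equation}
On the positive axis $\Xi=\E e^{zW}$, where $\mathbb P(W>w)=\exp(-w^{1/\beta})$. Given $W>w$, the variable $W-w$ is stochastically smaller than $W$. Therefore
\begin{equation}\label{nbu}
y\,\Xi'(y)=\kappa z\int_0^\infty\E[e^{zW};W>w]\,dw\le\kappa\,\Xi(y)\int_0^\infty ze^{zw}\,\mathbb P(W>w)\,dw=\kappa\,\Xi(y)(\Xi(y)-1).
\end{equation}
Let $Y=ye^{i\vartheta}$ with $0\le\vartheta\le\pi/2$, and put $c=\cos(\vartheta/2)$. By \eqref{saddle} and \eqref{cbf}, both $e^{-Y}\Xi$ and $e^{-Y}(\Xi-1)$ are positive mixtures of the functions $1$, $Y/(Y+t)$ and $Ye^{-Yu}$ with $0\le u\le1$. Each of these has argument in $[0,\vartheta]$, and its modulus is at least its value at $y$. Projecting on the direction $e^{i\vartheta/2}$ gives
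\[
|\Xi(Y)(\Xi(Y)-1)|\ge c^2e^{-2y}\,\Xi(y)(\Xi(y)-1).
\]
Moreover $e^YB_-$ has nonnegative Taylor coefficients and $|Y+t|\ge c(y+t)$, so $|\Xi'(Y)|\le c^{-2}\,\Xi'(y)$. With \eqref{nbu} this yields $|\partial_\vartheta\log(1-1/\Xi)|\le\kappa e^{2y}c^{-4}$. Since $\int_0^{\pi/2}\cos^{-4}(\vartheta/2)\,d\vartheta=8/3$, we obtain \eqref{argument}.

\paragraph{Part (i).}
Let $\beta\ge1/2$ and $\theta_0=\pi\rho/2=\min\{\pi/2,\,3\pi\kappa/(2\beta)\}$. Suppose that $M=0$ at a point with $\arg a=-\theta_0$. There $\pi/2\le\arg Y\le3\pi/2$, so \eqref{modulus} applies to $\Xi^-$. Also $\Xi^-=\Xi^+$ by \eqref{series}.

If $\beta\le3/4$, then $\theta_0=\pi/2$ and $|\Xi^+|\le1<|\Xi^-|$, a contradiction. If $\beta>3/4$, then $\Xi^-=\Xi(iy)$ and $|\Xi^+|\le1/\sin\theta_0\le\beta/(3\kappa)$. So \eqref{modulus} forces $y\le8/(9\pi)$. Now \eqref{argument} gives
\[
|\arg(1-1/\Xi^-)|\le\tfrac83e^{16/(9\pi)}\kappa<4.70\,\kappa<\tfrac{3\pi}2\kappa<\theta_0,
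\]
which contradicts \eqref{segment}. Thus there are no zeros on the boundary rays.

A zero inside the sector has $\arg Y\ge\pi/2$. Then $|\Xi^+|\le\beta/\kappa$ by \eqref{segment}, and so $y\le8/\pi$ by \eqref{modulus}. By \eqref{series} there are no zeros with $|a|$ large. Hence the zeros stay in a fixed annulus when $\beta$ ranges over a compact subset of $[1/2,1)$. By the argument principle their number does not depend on $\beta$. It is zero for $\beta=1/2$, where $g(a)=(4\pi a^3)^{-1/2}e^{-1/(4a)}$.

\paragraph{Parts (ii) and (iii).}
Let $\ell=c_0\ell_0+c_1\ell_1=\mathcal DM/M$, where $\mathcal D=c_0a\partial_a+c_1\partial_\beta$. By \eqref{series}, $\ell=O(\log|a|)$ as $|a|\to\infty$. We now let $y\to\infty$ along a fixed ray.

If $\arg Y<\pi/2$, Laplace's method in \eqref{kanter} gives $|M|\asymp\sqrt y\,|e^{-Y}|$ and $\mathcal DM=O(y^3|e^{-Y}|)$. So $\ell=O(y^3)$.

The other rays are needed only for $\beta>1/2$. We have
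\[
\mathcal D\Xi^\pm=\int_0^\infty e^{-t+z_\pm t^\beta}z_\pm t^\beta\big(c_1\log(t/a)\mp i\pi c_1-c_0\beta\big)dt .
\]
If $\pi\kappa/2<\arg z_\pm<3\pi/2$, rotate the path until both $-t$ and $z_\pm t^\beta$ have negative real part, and rescale $t$ by $|a|$. Dominated convergence gives
\begin{equation}\label{algebraic}
\Xi^\pm\sim\Gamma(1+1/\beta)\,(e^{-i\pi}z_\pm)^{-1/\beta},\qquad\mathcal D\Xi^\pm=O(|a|).
\end{equation}
For $\pi/2<\arg Y<3\pi/2$ this applies to $\Xi^+$. For $\Xi^-$ and $\mathcal D\Xi^-$ we use the substitution in \eqref{saddle} and Laplace's method at $r=1$. The term $\Xi^-$ grows exponentially. At $r=1$ we have $z_-t^\beta=-Y/\kappa$ and $\log(t/a)=\beta^{-1}\log y+O(1)$. Hence
\begin{equation}\label{inner}
\ell/(Y\log Y)\to-c_1/(\beta\kappa)\qquad(\pi/2<\arg Y<3\pi/2).
\end{equation}
For $3\pi/2<\arg Y<2\pi$, \eqref{algebraic} applies to both terms and $\Xi^-/\Xi^+\to e^{2\pi i\kappa/\beta}\ne1$. Hence $|M|\asymp|a|$ and
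\begin{equation}\label{outer}
\ell=O(1)\qquad(3\pi/2<\arg Y<2\pi).
\end{equation}

By \eqref{series}, $\mathcal DM=E_1(z)+E_2(z)\log z$, where $E_1$, $E_2$ and $M$ are entire in $z$ of order at most $1/\kappa$. The minimum modulus theorem \cite[\S8.7]{Titch} gives $|\ell|\le\exp(y^2)$ on a sequence of arcs $y=y_j\to\infty$, $|\arg Y|\le2\pi$. So the Phragm\'en--Lindel\"of principle applies in every pole-free $Y$-sector of opening less than $\pi/2$. Covering $|\arg a|\le\theta$ by such sectors, with edges avoiding $\arg Y=\pm\pi/2$, proves (ii).

Suppose that $\ell_*$ had no poles in a narrow closed sector around $\arg Y=3\pi/2$. Then $\ell_*/(Y\log Y)$ would be bounded there for $y\ge2$. By \eqref{inner} and \eqref{outer} it would have different limits along the two edges, contradicting Lindel\"of's theorem \cite[\S5.6]{Titch}. For $\alpha>3/2$ this ray is $\arg a=-\pi\rho/2$, and conjugation gives (iii). \qed

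\subsection{A rank inequality}

Both lower bounds rest on the next lemma. If a sum of few harmonics has little noise at one value of $A$, the lemma controls its conditional moments on a complex disc. Put
\[
D=p(p+1)/2-1,\qquad Q=ZZ^\top-|Z|^2I/p,\qquad\text{so that }\E|Q|^2=2D .
\]

\begin{lem}\label{rank}
Let $T$ have size $m$ and let $a>0$.
\begin{enumerate}
\item[(i)] For $h\in V_T$, the function $F(\zeta)=\E[h\mid A=\zeta]$ is entire, and
\[
|F(\zeta)-F(a)|^2\le2m\Var(h\mid A=a)\qquad(|\zeta-a|\le a).
\]
\item[(ii)] Let $H(x)=W_0+\sum_{j=1}^mW_j\cos t_j^\top x$ with real symmetric traceless matrices $W_j$. Define
\[
G(\zeta)=-\frac1D\sum_{j=1}^m\frac{t_j^\top W_jt_j}{|t_j|^2}\,e^{-\zeta|t_j|^2/2},\qquad G(a(1-z))=\sum_{k\ge0}\pi_kz^k,
\]
and $\mathcal E(a)=\E[\,|H(X)-Q|^2\mid A=a]/(2D)$. Then
\[
|aG'(a)+1|^2\le\mathcal E(a),\qquad \sum_{k\ge2}\sqrt{\frac k{k+1}}\,|\pi_k|\le\sqrt{\frac{4m\,\mathcal E(a)}D}.
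\]
\end{enumerate}
\end{lem}

\begin{proof}
Write $Z=(x-x')/\sqrt2$ with $x,x'$ independent and standard normal. In the $L^2$ space of the standard Gaussian measure, let $P_k$ be the projection on Hermite polynomials of degree $k$. For $f_\tau(x)=e^{i\tau^\top x}$ we have
\[
\|P_kf_\tau\|^2=e^{-|\tau|^2}|\tau|^{2k}/k!\,.
\]
We use that an operator $\mathcal K$ of rank at most $r$ satisfies $|\tr(\mathcal W^*\mathcal K)|\le\sqrt r\,\|\mathcal W\|_{\rm op}\|\mathcal K\|_{\rm HS}$.

(i) Let $\mathcal K$ have kernel $h(\sqrt{a/2}\,(x-x'))$. It is a linear combination of $1\otimes1$ and the $2m$ operators $f_\tau\otimes\bar f_\tau$ with $\tau=\pm\sqrt{a/2}\,t_j$. So $\mathcal KP_{\ge1}$ has rank at most $2m$. It is unchanged when a constant is subtracted from $h$, so its squared Hilbert--Schmidt norm is at most $\Var(h\mid A=a)$. For $|z|\le1$ take $\mathcal W=\sum_{k\ge1}\bar z^kP_k$. Then $\|\mathcal W\|_{\rm op}\le1$ and $\tr(\mathcal W^*\mathcal KP_{\ge1})=F(a(1-z))-F(a)$.

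(ii) For traceless $W$ we have $\E[Z^\top WZ\cos(\sqrt a\,t^\top Z)]=-a\,t^\top Wt\,e^{-a|t|^2/2}$. Hence $\E[\tr(HQ)\mid A=a]=-2DaG'(a)$, and the first claim is the Cauchy--Schwarz inequality.

Let $\mathcal K$ have kernel $H(\sqrt{a/2}\,(x-x'))$; it maps scalar functions to matrix-valued ones. The operator $\mathcal KP_{\ge3}$ has rank at most $2m$. Since $Q$ is quadratic in $x'$, subtracting $Q$ from the kernel does not change it. So $\|\mathcal KP_{\ge3}\|_{\rm HS}^2\le2D\mathcal E(a)$. Take
\[
\mathcal W=\sum_{k\ge2}\frac{\operatorname{sign}\pi_k}{\sqrt{k(k+1)}}\,\nabla^2P_{k+1},
\]
where $\nabla^2$ is the Hessian. The summands have orthogonal ranges and $\|\nabla^2P_{k+1}f\|^2=k(k+1)\|P_{k+1}f\|^2$, so $\|\mathcal W\|_{\rm op}\le1$. From $\nabla^2P_{k+1}f_\tau=-\tau\tau^\top P_{k-1}f_\tau$ we get
\[
\tr(\mathcal W^*\mathcal KP_{\ge3})=D\sum_{k\ge2}\sqrt{k/(k+1)}\,|\pi_k| ,
\]
which proves the second claim.
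\end{proof}

\subsection{Proof of Theorem \ref{index}}

\paragraph{The lower bound.}
Let $\delta=J_\infty-J_T$. By \eqref{deficit} there is $h\in V_T$ with $\|h-\ell_*(A)\|^2=\delta$. With $F$ as in Lemma \ref{rank},
\begin{equation}\label{split}
\|F(A)-\ell_*(A)\|^2+\E\Var(h\mid A)=\delta .
\end{equation}
Fix $R\ge1$. Some $a\in[R,2R]$ has $\Var(h\mid A=a)\le C_R\delta$. By the lemma, the oscillation of $F$ on the disc $\Delta_R=\{|\zeta-R|\le R\}$ is at most $C_R\sqrt{m\delta}$. On $[1,2]$ the function $\ell_*$ is not constant, and it is within $C\sqrt\delta$ of $F$ in $L^2$. It follows that
\begin{equation}\label{disc}
m\delta\ge c,\qquad\sup_{\Delta_R}|F|\le C_R\sqrt{m\delta}.
\end{equation}
This proves (a) for $\alpha\le3/2$.

Let $\alpha>3/2$. By Proposition \ref{zeros}(iii), $\ell_*$ has a pole $a_*$ in the open first quadrant with $2\arg a_*/\pi<\rho+\eta$. Consider the domain
\[
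\mathcal O=\{1/K<|\zeta|<K,\ 0<\arg\zeta<\pi/2-1/K\}.
\]
The harmonic measure $\mathfrak h$ of its side $[1/K,K]$, seen from $a_*$, tends to $1-2\arg a_*/\pi$ as $K\to\infty$. Fix $K$ with $1-\mathfrak h<\rho+\eta$, and then $R$ with $\overline{\mathcal O}\subset\Delta_R$.

Let $P$ be the monic polynomial whose zeros are the poles of $\ell_*$ in $\overline{\mathcal O}$, with multiplicity. Then $f=P\cdot(F-\ell_*)$ is holomorphic on $\overline{\mathcal O}$, and $f(a_*)$ is a nonzero number independent of $F$. On $[1/K,K]$ harmonic measure has a bounded density, by comparison with the upper half-plane. On that side we use Jensen's inequality and \eqref{split}, and on the rest of the boundary we use \eqref{disc}. Subharmonicity of $\log|f|$ gives
\[
|f(a_*)|^2\le C\delta^{\mathfrak h}(m\delta)^{1-\mathfrak h}\le C\delta\,m^{\rho+\eta}.
\]
This proves (a).

\paragraph{Approximation by Laplace transforms.}
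Let $\ell$ be a real linear combination of $\ell_0$ and $\ell_1$, and let $0<\theta<\pi\rho/2$. We claim that for all large $\tau$ there is an absolutely continuous signed measure $\nu$ on $(0,\infty)$, of total variation $|\nu|$, such that $F_\nu(a)=\int e^{-as}\nu(ds)$ satisfies
\begin{equation}\label{laplace}
|\nu|\le\tau^Ce^{(\pi/2-\theta)\tau},\qquad\|F_\nu(A)-\ell(A)\|\le\tau^Ce^{-\theta\tau}.
\end{equation}
Put $S=\tau^{2/\beta}$, $s_0=e^{-8\tau/\beta}$ and
\[
\tilde\ell(a)=\ell(a)(1-e^{-Sa})^{q+1}e^{-s_0a},
\]
with $q$ from Proposition \ref{zeros}(ii). Since $\ell(A)\in L^4$,
\[
\|\tilde\ell(A)-\ell(A)\|\le C\big(e^{-(4S)^\beta/4}+s_0^{\beta/4}\big)\le Ce^{-2\tau}.
\]
For real $u$ write $w=1/\tau+iu$ and $\hat\ell(u)=\int_0^\infty\tilde\ell(a)a^{w-1}da$. Rotating the path to $\arg a=\theta\operatorname{sign}u$ and using Proposition \ref{zeros}, we find
\[
|\hat\ell(u)|\le C\big(S^q+\log^2s_0\big)e^{-\theta|u|}\le\tau^Ce^{-\theta|u|}.
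\]
So restricting the inversion formula $\tilde\ell(a)=(2\pi)^{-1}\int\hat\ell(u)a^{-w}du$ to $|u|\le\tau$ costs at most $\tau^Ce^{-\theta\tau}\|A^{-1/\tau}\|$ in $L^2$. The last norm is bounded. Now insert $a^{-w}=\Gamma(w)^{-1}\int_0^\infty s^{w-1}e^{-as}ds$ and define
\[
\nu(ds)=\mathbf 1_{\{s\le S\}}\Big(\frac1{2\pi}\int_{-\tau}^\tau\frac{\hat\ell(u)s^{w-1}}{\Gamma(w)}\,du\Big)ds .
\]
This measure is real. The bound on $|\nu|$ follows from $|\Gamma(w)|^{-1}\le C(1+|u|)e^{\pi|u|/2}$ and $\int_0^Ss^{1/\tau-1}ds\le C\tau$. The omitted range $s>S$ contributes at most $\tau^Ce^{\pi\tau/2}\int_S^\infty e^{-(2s)^\beta/2}ds\le Ce^{-2\tau}$ in $L^2$. This proves \eqref{laplace}.

\paragraph{The upper bound.}
We may assume that $k$ is large. Take $\tau=(\log k)/\pi$. Draw $s_1,\dots,s_k$ independently from the normalized variation measure of $\nu$. Let $c_j=\pm|\nu|/k$, with the sign of the density of $\nu$ at $s_j$. In this paragraph $X^{(j)}$ is the $j$th coordinate of $X$.

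Given $A$, the terms of $\sum_jc_j\cos(\sqrt{2s_j}\,X^{(j)})$ are independent. Their sum has mean $F_\nu(A)$ and variance at most $|\nu|^2/k$. Hence some choice of the $s_j$ gives a design $T$ of size $k$ with
\begin{equation}\label{radial}
\dist^2(\ell(A),V_T)\le(\log k)^Ck^{-2\theta/\pi}.
\end{equation}

To remove the nuisance parameters, replace the cosine by
\[
\chi_s(x)=\cos(\sqrt{2s}\,x)-e^{-s^\beta}-s^\beta e^{1-s^\beta}\big(\cos(\sqrt2\,x)-e^{-1}\big),\qquad|\chi_s|\le4 .
\]
By the delta method, $\hat\alpha_j(s)$ has influence function $-2e^{s^\beta}\chi_s(X^{(j)})/(s^\beta\log s)$. Differentiating \eqref{cf} shows that it is orthogonal to the scores of $(\mu,\Sigma)$ and has inner product $1$ with $\ell_*(A)$.

Since $\langle e^{-sA},\ell_0(A)\rangle=\beta s^\beta e^{-s^\beta}$, we have $\E[\chi_s(X^{(j)})\mid A]=\mathcal Pe^{-sA}$, where
\[
\mathcal Pf=f-\E f-(e/\beta)\,\langle f,\ell_0(A)\rangle\,(e^{-A}-e^{-1}).
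\]
The operator $\mathcal P$ is bounded on $L^2$ and fixes $\ell_*(A)$. The same sampling argument, with $\ell=\ell_*$, therefore gives $s_j\ne1$ such that $h=\sum_jc_j\chi_{s_j}(X^{(j)})$ satisfies
\[
\|h-\ell_*(A)\|^2\le(\log k)^Ck^{-2\theta/\pi}.
\]
Now $h/\langle h,\ell_*(A)\rangle$ is a combination of the influence functions of the $\hat\alpha_j(s_j)$, with weights summing to one. The corresponding estimator \eqref{weighted} has
\[
\sigma_k^{-2}=\langle h,\ell_*(A)\rangle^2/\|h\|^2\ge J_\infty-\|h-\ell_*(A)\|^2 .
\]
Taking $\theta$ close to $\pi\rho/2$ proves (b).

Under Assumption \ref{regime}, part (b) with $k=p$ gives $J_\infty-J_p=o(\eps)$. The formula for $N_{\rm ind}$ then follows from (a) and (b). \qed

\subsection{Proof of Theorem \ref{whole}}

For $N_{\rm all}$ one design must serve all scores. We use the following uniform version of Maurey's bound, proved by the barrier method of \cite{BSS}. For closely related bounds on column selection see \cite{CXX}.

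\begin{lem}\label{select}
Let $(f_t)$ be a measurable family in a separable real Hilbert space, and let $\lambda$ be a measure with $\tau=\int\|f_t\|^2\lambda(dt)<\infty$. For every $m$ there is a space $V$, spanned by at most $m$ of the $f_t$, such that
\[
\dist^2\Big(\int u(t)f_t\,\lambda(dt),\,V\Big)\le\frac\tau m\int u^2d\lambda\qquad\text{for all }u\in L^2(\lambda).
\]
\end{lem}
\begin{proof}
Let $r_t$ be the projection of $f_t$ on $V^\perp$ and $\mathcal C=\int r_t\otimes r_t\,\lambda(dt)$. It suffices to achieve $\|\mathcal C\|_{\rm op}\le\tau/m$. Put $\Phi(\mathcal C,z)=\tr\mathcal C(I-z\mathcal C)^{-1}$. We add vectors one at a time, so that after $j$ steps $z\|\mathcal C\|_{\rm op}<1$ and $\Phi(\mathcal C,z)\le\tau$ for $z=j/\tau$. This holds for $j=0$.

If $\mathcal C$ has rank at most one, one more vector makes it zero. Otherwise its eigenvalues satisfy $\lambda_i/(1-z\lambda_i)<\tau$, so $w\lambda_i<1$ for $w=z+1/\tau$. Put $\mathcal R=(I-w\mathcal C)^{-1}$ and $y_i=\lambda_i/(1-w\lambda_i)$. Adding $f_t$ replaces $\mathcal C$ by its compression $\mathcal C'$ to $r_t^\perp$. By Cramer's rule,
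\[
\det(I-w\mathcal C')=\det(I-w\mathcal C)\,\langle r_t,\mathcal Rr_t\rangle/\|r_t\|^2 .
\]
Logarithmic differentiation in $w$ gives
\[
\Phi(\mathcal C',w)=\sum_iy_i-\frac{\langle r_t,\mathcal{RCR}r_t\rangle}{\langle r_t,\mathcal Rr_t\rangle}.
\]
The numerator and denominator integrate to $\sum y_i^2$ and $\sum y_i$. So for some $t$ the ratio is at least $\bar y=\sum y_i^2/\sum y_i$. By Jensen's inequality,
\[
\tau\ge\Phi(\mathcal C,z)=\sum_i\frac{y_i}{1+y_i/\tau}\ge\frac{\sum y_i}{1+\bar y/\tau}.
\]
Hence $\Phi(\mathcal C',w)\le\sum y_i-\bar y\le\tau$, which completes the step.
\end{proof}

From now on $\eps\to0$ and $p\eps\to\infty$.

\paragraph{The upper bound.}
Let $\omega$ be uniform on the unit sphere of $\R^p$. For traceless $B$ we have $\|\xi_B\|^2=2|B|^2$ and $\E(\omega^\top B\omega)^2=\|\xi_B\|^2/(p(p+2))$. The direction of $Z$ is independent of $(A,|Z|)$. It follows that $\xi_B$ is close to the estimating function of Tyler \cite{Tyler}:
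\begin{equation}\label{tyler}
\big\|\xi_B-(p+2)X^\top BX/|X|^2\big\|^2=\tfrac2p\,\|\xi_B\|^2 .
\end{equation}
Let $\Omega_p(r)=\E\cos(r\omega_1)$, so that $\Omega_p'(r)=-r\Omega_{p+2}(r)/p$. Choose $S$ with $S^\beta=4\log(1/\eps)$. Differentiating $\E_\omega\cos(r\omega^\top x)=\Omega_p(r|x|)$ in $x$ and integrating over the radius gives
\begin{align*}
h_B(x)&:=-\frac{p(p+2)}2\int_0^S\E_\omega\big[\omega^\top B\omega\,\cos(\sqrt{2s}\,\omega^\top x)\big]\frac{ds}s
=(p+2)\frac{x^\top Bx}{|x|^2}\big(1-\Omega_{p+2}(\sqrt{2S}|x|)\big),\\
h_v(x)&:=p\int_0^{\sqrt{2S}}\E_\omega\big[v^\top\omega\,\sin(r\omega^\top x)\big]dr
=p\,\frac{v^\top x}{|x|^2}\big(1-\Omega_p(\sqrt{2S}|x|)\big).
\end{align*}
The law of $\sqrt p\,\omega_1$ is within $C/p$ of $\mathcal N(0,1)$ in total variation \cite{DF}, so $|\Omega_p(r)-e^{-r^2/(2p)}|\le C/p$. For $j\in\{p,p+2\}$ the event $|Z|^2<j/4$ has exponentially small probability. Hence
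\[
\E\,\Omega_j(\sqrt{2S}|X|)^4\le C\big(p^{-2}+\E e^{-SA}\big)=C(p^{-2}+\eps^4).
\]
By \eqref{tyler}, the bound $\E(p/|Z|^2-1)^4\le Cp^{-2}$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{bias}
\|h_B-\xi_B\|^2\le C(p^{-1}+\eps^2)\|\xi_B\|^2,\qquad\|h_v-\xi_v\|^2\le C(p^{-1}+\eps^2)\|\xi_v\|^2 .
\end{equation}
Both relative errors are $o(\eps)$.

Since $\E\,\omega^\top B\omega=0$, the cosine in $h_B$ may be replaced by $f_t=\cos t^\top X-\phi(t)$, where $t=\sqrt{2s}\,\omega$. The norm $n(s)=\|f_t\|$ satisfies $n(s)^2=\frac12(1+e^{-(4s)^\beta})-e^{-2s^\beta}$. Apply Lemma \ref{select} with $\lambda=(s\,n(s))^{-1}ds\,d\omega$ on $s\le S$. Then
\[
\tau=\int_0^Sn(s)\frac{ds}s=\frac{\log S}{\sqrt2}+O(1),\qquad u=-\frac{p(p+2)}2\,n(s)\,\omega^\top B\omega .
\]
We obtain a design of size at most $m$ such that, for all traceless $B$,
\[
\dist^2(h_B,V_T)\le\frac{p(p+2)\tau^2}{4m}\|\xi_B\|^2=(1+o(1))\frac{p^2(\log\log\frac1\eps)^2}{8\beta^2m}\|\xi_B\|^2 .
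\]
Fix $\eta>0$ and let $m$ be $1+\eta$ times the right side of \eqref{law}, rounded up. By \eqref{bias}, the relative squared error on the shape space is at most $(1+o(1))\eps/(1+\eta)$. The other $p+2$ directions add at most $(p+2)/d=o(\eps)$ to the average loss. This proves the upper bound for $N_{\rm av}$.

For $N_{\rm all}$ we add $o(m)$ frequencies. Lemma \ref{select}, applied to $h_v$ with $\lceil p^2/\eps\rceil$ sines, gives relative squared error $O(S\eps/p)=o(\eps)$. Under Assumption \ref{regime}, \eqref{radial} with $k=p$ approximates $\ell_0(A)$ and $\ell_1(A)$ with squared error $o(\eps)$. The three spaces in \eqref{blocks} are orthogonal, so by the Cauchy--Schwarz inequality their relative squared errors at worst add. Thus $\dist^2(\xi,V_T)\le\eps\|\xi\|^2$ on their sum. The projection of the score $\E[\xi\mid X]$ on $V_T$ equals that of $\xi$, and $\|\E[\xi\mid X]\|\le\|\xi\|$. Hence $\cI_T\succeq(1-\eps)\cI$.

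\paragraph{The lower bound.}
Since $N_{\rm av}\le N_{\rm all}$, it suffices to consider a design of size $m$ with $\tr(\cI^{-1}\cI_T)\ge(1-\eps)d$. Let $B_1,\dots,B_D$ be an orthonormal basis of the symmetric traceless matrices. The scores
\[
\E[\xi_{B_i}\mid X]=\frac{X^\top B_iX}{|X|^2}\,\E\big[|Z|^2\bigm||X|\big]
\]
are orthogonal and have squared norms at most $2$. So their squared distances to $V_T$ sum to at most $2d\eps$. Let $H$ be the entrywise projection of $Q=\sum_i\xi_{B_i}B_i$ on $V_T$. It contains no sines, because $Q$ is even, so Lemma \ref{rank}(ii) applies. By \eqref{tyler},
\begin{equation}\label{mean}
\E\big(AG'(A)+1\big)^2\le\E\,\mathcal E(A)\le\eps':=d\eps/D+2/p\sim\eps .
\end{equation}

Fix $K>1$ and let $p_K=\mathbb P(1/K\le A\le K)$. Choose $a\in[1/K,K]$ with $\mathcal E(a)\le\eps'/p_K$. Then
\begin{equation}\label{budget}
\mathcal M:=\sum_{k\ge2}\sqrt{\frac k{k+1}}\,|\pi_k|\le\sqrt{\frac{4m\eps'}{Dp_K}} .
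\end{equation}
Put $\Lambda=\log(1/\eps')$ and $L=\log\Lambda$. We show that $\mathcal M\ge(1-o(1))L/\beta$, and for this we may assume $\mathcal M\le L/\beta$. Let
\[
R(\zeta)=G(\zeta)-G(a)+\log(\zeta/a).
\]

First, $R$ is very small on a real interval. By \eqref{kanter}, $g(b)\ge c\,e^{-2Y(b)}$ for $0<b\le K$. Define $b_0$ by $Y(b_0)=\Lambda/5$, so that $b_0\asymp\Lambda^{-\kappa/\beta}$. By \eqref{mean} and the Cauchy--Schwarz inequality,
\begin{equation}\label{small}
|R(\zeta)|\le\sqrt{\eps'}\,\Big(\int_{b_0}^K\frac{db}{b^2g(b)}\Big)^{1/2}\le e^{-\Lambda/4}\qquad(b_0\le\zeta\le a).
\end{equation}
Taking $\zeta=a/2$ shows that $\pi_1=O(L)$. Hence $|G(\zeta)-G(a)|\le CL$ whenever $|\zeta-a|\le a$.

Next, this smallness extends to $\zeta_1=b_0L/\Lambda$. On the disc $|\zeta-b_0|\le b_0-\zeta_1/2$ we have $|R|\le CL$, and \eqref{small} holds on its radius to the right of $b_0$. In the unit disc slit along $[0,1]$, the harmonic measure of the slit at $-r$ is $\frac2\pi\arcsin\frac{1-r}{1+r}$. In our disc the slit therefore has harmonic measure at least $L/(2\pi\Lambda)$ at $\zeta_1$. The two-constants theorem gives
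\[
|R(\zeta_1)|\le CL\,e^{-L/(8\pi)}\to0 .
\]
With $\zeta_0=a/L$ we conclude that
\[
G(\zeta_1)-G(\zeta_0)=\log(\zeta_0/\zeta_1)+o(1)=(1+\kappa/\beta)L-O(\log L)=L/\beta-O(\log L).
\]

On the other hand, the left side equals $\sum_{k\ge1}c_k\pi_k$, where
\[
0\le c_k=(1-\zeta_1/a)^k-(1-1/L)^k\le\min\{1,k/L\}.
\]
Since $c_k\sqrt{1+1/k}\le\sqrt{1+1/L}$ and $c_1\pi_1=O(1)$, this sum is at most $\mathcal M\sqrt{1+1/L}+O(1)$. So $\mathcal M\ge(1-o(1))L/\beta$, and \eqref{budget} yields
\[
m\ge(1-o(1))\,p_K\frac{DL^2}{4\beta^2\eps}=(1-o(1))\,p_K\,\frac{p^2(\log\log\frac1\eps)^2}{2\alpha^2\eps}.
\]
Letting $K\to\infty$ completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem{Press} S. J. Press. Estimation in univariate and multivariate stable distributions. \emph{J. Amer. Statist. Assoc.} 67, 1972.
\bibitem{Kring} S. Kring, S. T. Rachev, M. H\"ochst\"otter and F. J. Fabozzi. Estimation of $\alpha$-stable sub-Gaussian distributions for asset returns. In \emph{Risk Assessment}, Physica-Verlag, 2009.
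\bibitem{BOT} T. Bodnar, D. Otryakhin and E. Thors\'en. Estimation of sub-Gaussian random vectors using the method of moments. arXiv:2207.13169, 2022.
\bibitem{FM} A. Feuerverger and P. McDunnough. On the efficiency of empirical characteristic function procedures. \emph{J. Roy. Statist. Soc. B} 43, 1981.
\bibitem{CF} M. Carrasco and J.-P. Florens. Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 2000.
\bibitem{Zab} S. Zabolotnii. Moment-free Kunchenko stochastic polynomials via empirical characteristic function. arXiv:2606.16289, 2026.
\bibitem{BM} P. Besbeas and B. J. T. Morgan. Improved estimation of the stable laws. \emph{Stat. Comput.} 18, 2008.
\bibitem{KU} S. Kakinaka and K. Umeno. Flexible two-point selection approach for characteristic function-based parameter estimation of stable laws. arXiv:2005.11499, 2020.
\bibitem{KDL} N. Keriven, A. Deleforge and A. Liutkus. Blind source separation using mixtures of alpha-stable distributions. arXiv:1711.04460, 2017.
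\bibitem{ES} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem{SES} I. Safran, R. Eldan and O. Shamir. Depth separations in neural networks: what is actually being separated? \emph{COLT}, 2019.
\bibitem{Welch} L. R. Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20, 1974.
\bibitem{Barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{CXX} J.-F. Cai, Z. Xu and Z. Xu. Interlacing polynomial method for the column subset selection problem. arXiv:2303.07984, 2023.
\bibitem{MP} J. G. McWhirter and E. R. Pike. On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. \emph{J. Phys. A} 11, 1978.
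\bibitem{Hansen} L. P. Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1982.
\bibitem{Wright} E. M. Wright. The generalized Bessel function of order greater than one. \emph{Quart. J. Math.} 11, 1940.
\bibitem{Luchko} Yu. Luchko. Asymptotics of zeros of the Wright function. \emph{Z. Anal. Anwend.} 19, 2000.
\bibitem{BS} P. Bosch and T. Simon. A proof of Bondesson's conjecture on stable densities. \emph{Ark. Mat.} 54, 2016.
\bibitem{Fourati} S. Fourati. $\alpha$-stable densities are hyperbolically completely monotone for $\alpha\in(0,1/4]\cup[1/3,1/2]$. Preprint, 2013.
\bibitem{Kanter} M. Kanter. Stable densities under change of scale and total variation inequalities. \emph{Ann. Probab.} 3, 1975.
\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\bibitem{Titch} E. C. Titchmarsh. \emph{The Theory of Functions}, 2nd ed. Oxford University Press, 1939.
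\bibitem{Tyler} D. E. Tyler. A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.} 15, 1987.
\bibitem{DF} P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23, 1987.
\end{thebibliography}

\end{document}
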